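# Ask Twice: The Price of Utilitarian Alignment without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward model fitted to pooled comparisons does not estimate the average utility of a heterogeneous population. The Sign estimator of Aouad, El Gadarri and Farias recovers the direction of the average, provided tastes are symmetric about their mean. We determine what can be learned without that assumption. Take linear utilities, Gaussian features in dimension $d$, tastes with bounded second moment, and one label from each of $n$ users, where $d\le n\le e^{\sqrt d}$. We prove that the minimax error has exact order $(\log d/\log n)^{3/2}$, so no sample size polynomial in $d$ makes it vanish. A small change in data collection removes this barrier: show each user every pair twice, and stop the first time the two answers disagree. The pooled labels then give an exactly unbiased estimate of the average utility, and ordinary cross-entropy training recovers its direction. With $L$ labels the error has order $\sqrt{d/L}$. This rate cannot be improved even if users report their utilities numerically.

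## 1 Introduction

Suppose a language model must be aligned with a population whose members disagree. Each user has a utility vector $\beta\in\mathbb R^d$ and chooses between two completions according to the Bradley–Terry model. The utilitarian goal is to learn $\bar\beta=\mathbb E[\beta]$.

Aouad, El Gadarri and Farias (2025), henceforth AEF, explain why standard reinforcement learning from human feedback (RLHF) misses this goal. For Gaussian features it estimates a multiple of $\mathbb E[p(\beta)\beta]$, where the weight $p(\beta)$ is small for users with strong preferences. Their Sign estimator recovers the direction of $\bar\beta$ at rate $\tilde O(n^{-1/3})$ when $\beta-\bar\beta$ is symmetrically distributed.

**The Problem:** Symmetry excludes a central case for utilitarian aggregation, that of an intense minority facing a lukewarm majority. Known impossibility results do not settle this case. When the features have a positive density near the origin, as AEF assume, $\bar\beta$ is identified without symmetry (Fox et al., 2012). Could a better estimator therefore dispense with the assumption? If not, what additional data would suffice?

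### 1.1 This paper

We answer both questions with matching upper and lower bounds. Let $B\ge1$ bound the root mean square of $\|\beta\|$, and let the features be Gaussian.

**The Limits of Asking Once:** With one label per user, the minimax error is of order
$$\min\{B,\;B^2(\log d/\log n)^{3/2}\}$$
for $d\le n\le e^{\sqrt d}$ (Theorem 1). Hence no estimator has a guarantee of the form $\mathrm{poly}(d)\,n^{-a}$ with $a>0$, even for the direction. We also find the exact rate under every higher moment bound, and it is still logarithmic. Collecting up to $d/4$ distinct comparisons per user does not restore a polynomial rate (Theorem 2).

**The Reversal Estimator:** The weight $p(\beta)$ found by AEF equals the probability that user $\beta$ answers a repeated question inconsistently. A user who is questioned until the first inconsistency therefore completes $1/p(\beta)$ rounds on average, which cancels the weight exactly. This recovers $\bar\beta$, including its length, with no restriction on the shape of the population (Theorem 3). For the direction, the usual training loss needs no change (Corollary 1).

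**Optimal Rates:** The protocol uses $O(B)$ labels per user on average. For $B\le d$, its error from $L$ labels is $O(B\sqrt{d/L})$. No adaptive protocol does better, even one that receives exact numerical utilities (Theorem 4). The root-$n$ rate extends to unknown feature distributions satisfying AEF's density condition (Theorem 5).

When $\|\bar\beta\|\asymp B$, a small angular error $\alpha$ thus costs $d^{\Theta((B/\alpha)^{2/3})}$ labels if we ask once, as long as this number is below $e^{\sqrt d}$. It costs $O(d/\alpha^2)$ labels if we ask twice.

### 1.2 Related literature

Siththaranjan et al. (2023) and Shirali et al. (2025) describe the bias of pooled reward learning. Gölz et al. (2025) show that with finitely many alternatives and one comparison per user, average utility is not identified. Our lower bounds hold in a model where it is identified.

The Sign estimator is an instance of the maximum score method (Manski, 1975). Faster variants exist (Horowitz, 1992; Liu et al., 2026), but they rely on a median restriction that asymmetric populations can violate. For nonparametric random coefficients, Gautier and Kitamura (2013) estimate a smooth mixing density in fixed dimension, and Escanciano (2016) shows that distribution functions and quantiles are irregularly identified. We know of no earlier sharp rate for the mean in high dimension.

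The closest positive result is due to Aiyer and Shao (2026). They estimate a utility difference without bias by repeating *one* comparison a random number of times. Their method needs no features, but it treats the utility range $B$ as a constant. Their bias bound after $k$ repeats decays like $(1+e^{-B})^{-k}$, which calls for a number of repeats exponential in $B$. We repeat *fresh* comparisons once each, at a cost linear in $B$. Echenique et al. (2026) recover average utility from response times under a drift-diffusion model. Ge et al. (2026) use a few noiseless comparisons per voter, which carry no information about $\|\beta\|$.

Several of our tools are classical. The Reversal estimator combines the score identity of Stoker (1986) with inverse sampling (Haldane, 1945). Measuring intensity through failures of discrimination goes back to Edgeworth (1881). Our extrapolation formula is in the style of Carleman (1926), and complex analysis was used for minimax bounds in mixtures by Polyanskiy et al. (2017). Inverting a kernel through the non-vanishing of the zeta function is an idea of Wiener (1932). Theorem 2 uses moment matching (Lepski et al., 1999).

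## 2 Problem set-up

**Utility Model:** A user $\beta\sim P$ has utility $\langle\phi(\cdot),\beta\rangle$ for a feature map $\phi$. A pair of alternatives is summarized by its feature difference $X\in\mathbb R^d$. The user's label $S\in\{-1,1\}$ satisfies
$$\mathbb E[S\mid X,\beta]=\psi(X^\top\beta),\qquad \psi(t)=\tanh(t/2).$$
Equivalently, $S=\operatorname{sign}(X^\top\beta+\xi)$ with $\xi$ standard logistic. When a user gives several labels, the noise $\xi$ is independent across presentations.

**Data:** Users are i.i.d., and pairs are drawn independently of users. Unless stated otherwise, $X\sim\mathcal N(0,I_d)$. A known covariance reduces to this case by whitening.

**Learning Task:** For $q\ge2$ and $B\ge1$, let
$$\mathcal P_q(B)=\{P:\ \mathbb E_P\|\beta\|^q\le B^q\}.$$
The *risk* of an estimator is $\sup_{P\in\mathcal P_q(B)}(\mathbb E\|\hat\beta-\bar\beta\|^2)^{1/2}$. Positive constants $c,C$ depend only on $q$ and may change from line to line. The letter $G$ denotes a standard normal variable.

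### 2.1 The weights of the RLHF estimator

Define
$$p(\beta)=\mathbb E_X[\psi'(X^\top\beta)].$$
Gaussian integration by parts gives $\mathbb E[SX\mid\beta]=p(\beta)\beta$. This identity underlies Proposition 1 of AEF, which states that the RLHF estimator is proportional to $\mathbb E[p(\beta)\beta]$. Since $\psi'(t)=\frac12\operatorname{sech}^2(t/2)\ge\frac12e^{-t^2/4}$, we have
$$1/p(\beta)\le\sqrt{4+2\|\beta\|^2}.\tag{1}$$

## 3 The Limits of Asking Once

We begin with the data model of AEF, in which each of $n$ users labels one pair.

**Theorem 1.** *Let $d\ge d_0(q)$ and $d\le n\le e^{\sqrt d}$. The minimax risk lies between $c\varepsilon_n$ and $C\varepsilon_n$, where*
$$\varepsilon_n=B\,\min\Big\{1,\ B\Big(\frac{\log d}{\log n}\Big)^{3/2}\Big\}^{q-1}.$$
*Over the populations in $\mathcal P_q(B)$ with $\|\bar\beta\|\ge B/4$, the minimax expected angle between $\hat\beta$ and $\bar\beta$ lies between $c\varepsilon_n/B$ and $C\varepsilon_n/B$.*

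The proof is in Appendices A and B. Here is the origin of the exponent.

If all feature differences were multiplied by $\rho$, the weights would become $p(\rho\beta)$, and these equalize as $\rho\to0$. But $\|X\|^2/d$ concentrates at one, so $d^k$ samples reveal only about $k$ derivatives in $\rho$ at $\rho=1$. The learner must extrapolate from $1$ to $0$.

The weights are analytic in the sector $|\arg\rho|<3\pi/4$. The logistic link contributes $\pi/2$ to this angle and the Gaussian contributes $\pi/4$. Thus $z=\rho^{2/3}$ ranges over a half-plane, where $k$ derivatives at $1$ control a bounded function down to $z\approx1/k$. Users with $\|\beta\|\gg k^{3/2}$ remain under-weighted.

One might hope to measure each user's intensity from a panel of labels. Panels of distinct random pairs do not give a polynomial rate either.

**Theorem 2.** *Suppose each of $n$ identified users labels $m\le d/4$ independent Gaussian pairs, and $6\le n\le e^{d/64}$. Every estimator has risk at least*
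$$cB\,\min\Big\{1,\ \frac{B}{\sqrt m\,(\log n)^{3/2}}\Big\}^{q-1}.$$

The proof, in Appendix C, shows that linearly independent questions make it hard to separate a user's noise from that user's idiosyncratic tastes. This suggests asking a redundant question.

## 4 The Reversal Estimator

In this section $X$ may have any known $C^1$ density $g$ whose score $\mathsf s=-\nabla\log g$ satisfies $I_g=\mathbb E\|\mathsf s(X)\|^2<\infty$. We set $\mathsf s=0$ where $g=0$. In the Gaussian case, $\mathsf s(x)=x$ and $I_g=d$.

In one *round*, we draw $X$ and ask the user to label it twice, obtaining $S$ and $S'$. Put $A=(S+S')/2$ and $R=\mathbf 1\{S\ne S'\}$. We call the event $R=1$ a *reversal*.

**Proposition 1.** *For every $\beta$, we have $\mathbb E[A\,\mathsf s(X)\mid\beta]=p(\beta)\beta$ and $\mathbb E[R\mid\beta]=p(\beta)$.*

*Proof.* Both $g$ and $\nabla g$ are integrable, and $\psi$ and $\psi'$ are bounded. Integration by parts gives
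$$-\int\psi(x^\top\beta)\nabla g(x)\,dx=\beta\int\psi'(x^\top\beta)g(x)\,dx.$$
Given $X$, a reversal has probability $(1-\psi(X^\top\beta)^2)/2=\psi'(X^\top\beta)$. ∎

We therefore give each user independent rounds up to and including the first reversal, which occurs at round $N$. The **Reversal estimator** is
$$\boxed{\ \hat\beta^{\rm Rev}=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=\sum_{j=1}^{N_i}A_{ij}\,\mathsf s(X_{ij}).\ }$$

### 4.1 Exact recovery of the average utility

**Theorem 3.** *For every $\beta\in\mathbb R^d$,*
$$\mathbb E[N\mid\beta]=\frac1{p(\beta)},\qquad \mathbb E[Z\mid\beta]=\beta,\qquad \mathbb E\big[\|Z-\beta\|^2\mid\beta\big]\le\frac{I_g}{p(\beta)}+\|\beta\|^2.$$

*Proof.* Condition on $\beta$. By Proposition 1, $N$ is geometric with parameter $p=p(\beta)>0$, and the vectors $M_j=A_j\mathsf s(X_j)-R_j\beta$ are i.i.d. with mean zero. Exactly one reversal occurs by time $N$, so
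$$Z-\beta=\sum_{j\le N}M_j.$$
Wald's identities give $\mathbb E[Z-\beta]=0$ and $\mathbb E\|Z-\beta\|^2=\mathbb E\|M_1\|^2/p$. Since $A_1R_1=0$, we have $\mathbb E\|M_1\|^2\le I_g+p\|\beta\|^2$. ∎

### 4.2 Cross-entropy becomes utilitarian

**Corollary 1.** *Let the features be Gaussian, $\mathbb E\|\beta\|<\infty$ and $\bar\beta\ne0$. Pool all labels collected by the protocol. The population cross-entropy loss of a single Bradley–Terry model has a unique minimizer, and it is a positive multiple of $\bar\beta$.*

*Proof.* The loss of a parameter $\theta$ on one label is $\log(2\cosh(X^\top\theta/2))-SX^\top\theta/2$. Let $\bar N=\mathbb E[1/p(\beta)]$, which is finite by (1). By Wald's identity and Theorem 3, the expected loss per user is
$$2\bar N\,\mathbb E\log\big(2\cosh(X^\top\theta/2)\big)-\bar\beta^\top\theta .$$
This function is strictly convex, with gradient $\bar Np(\theta)\theta-\bar\beta$.

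The quantity $p(\theta)\|\theta\|=\mathbb E[G\psi(\|\theta\|G)]$ increases continuously and strictly from $0$ to $\mathbb E|G|$ as $\|\theta\|$ grows. In particular $\|\beta\|<\mathbb E|G|/p(\beta)$ for every $\beta$, so $\|\bar\beta\|<\bar N\,\mathbb E|G|$. The gradient therefore vanishes at a positive multiple of $\bar\beta$. ∎

## 5 Finite-Sample Convergence

Users now give different numbers of labels, so we measure cost by the expected total. As a benchmark, a *cardinal protocol* may repeatedly choose any user $i$ and any $x\in\mathbb R^d$, observe $x^\top\beta_i$ exactly, and decide when to stop. All these choices may be adaptive. Such a protocol can simulate any protocol that uses binary labels.

**Theorem 4.** *Let the features be Gaussian.*

*(a) For every $P\in\mathcal P_q(B)$, the Reversal estimator uses at most $5B$ labels per user in expectation, and*
$$\mathbb E\|\hat\beta^{\rm Rev}-\bar\beta\|^2\le(3Bd+2B^2)/n.$$
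*If $B\le d\le L$, an expected budget of $L$ labels therefore suffices for risk $CB\sqrt{d/L}$.*

*(b) Let $L\ge d$. Any cardinal protocol that makes at most $L$ queries in expectation under each $P\in\mathcal P_q(B)$ has risk at least $cB\sqrt{d/L}$.*

*Proof of (a).* By (1) and Jensen's inequality, $\mathbb EN\le\sqrt6\,B$. Theorem 3 gives $\mathbb E\|Z-\bar\beta\|^2\le d\,\mathbb EN+2B^2$. For the last claim take $n=\lfloor L/(5B)\rfloor$ if $L\ge5B$. Otherwise $L<5d$, and the estimate $0$ suffices. ∎

Part (b) is proved in Appendix D.

The root-$n$ rate does not require the feature density to be Gaussian, smooth or known. Suppose only that $X$ has a density $f_X\ge\rho_X>0$ on a known ball centered at the origin, as in Assumption 2 of AEF. Rescale the features so that the ball has radius $\sqrt d$, and let $\gamma$ be $\rho_X$ times its volume.

**Theorem 5.** *Let $d\ge2$. Given $n_0$ unlabeled pairs and $n$ users, a version of the protocol uses $O(B)$ labels per user in expectation and satisfies*
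$$\mathbb E\|\hat\beta-\bar\beta\|^2\le C\Big(\frac{Bd+B^2}{n}+\frac{B^4d^2}{\gamma n_0}\Big)\qquad\text{for all }P\in\mathcal P_2(B).$$

The proof is in Appendix E. The constant $\gamma$ can be very small in high dimension, but it affects only the number of unlabeled pairs.

**Computational implementation.** The Reversal estimator is the sum of $S\,\mathsf s(X)$ over all labels, divided by $2n$. It takes one pass over the data and has no tuning parameter. No user identifiers need to be stored. If sessions are cut off after $T$ rounds, Wald's identity gives $\mathbb E[Z\mid\beta]=(1-(1-p(\beta))^T)\beta$. Theorem 5 includes a search over subsets of unlabeled pairs, which we do not claim is efficient.

**Scope.** Our results use linear utilities and the logistic link, and we have not tested the protocol on human annotators. Like Aiyer and Shao (2026), we assume that repeated answers have independent noise. If noise is instead attached to each user and alternative, as in AEF's formulation, the second presentation must use different alternatives with the same features. Some recall is harmless. If every user copies the first answer with a common probability $\lambda<1$, the same proof gives $\mathbb E[Z\mid\beta]=\beta/(1-\lambda)$, so the direction is unchanged.

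## Appendix A. Proof of Theorem 1: upper bound

For $\operatorname{Re}z>0$ and $s\ge0$, define
$$w_s(z)=\int_{\mathbb R}\operatorname{sech}^2(szt/2)\,\frac{e^{-t^2/(2z)}}{\sqrt{2\pi z}}\,dt,\qquad f(z)=\mathbb E[w_{\|\beta\|}(z)\beta].$$
For real $z$ we have $w_{\|\beta\|}(z)=2p(z^{3/2}\beta)$. We will estimate $f$ near $1$ and extrapolate to $0$. Let $J=\lceil3q/2\rceil$.

**Lemma 1.** *The function $f$ is holomorphic on $\operatorname{Re}z>0$. There is a vector polynomial $\Pi$ of degree at most $J$ with $\Pi(0)=\bar\beta$ and*
$$\|f(z)-\Pi(z)\|\le CB^q|z|^{3(q-1)/2}\big(|z|/\operatorname{Re}z\big)^{2+q/2}.$$

*Proof.* Put $\kappa=\operatorname{Re}z/|z|$, and let $y$ be a real multiple of $z$. If $|y|>1$, then $|\cosh y|\ge|\sinh\operatorname{Re}y|\ge\kappa$. Hence $|\operatorname{sech}^2y|\le C\kappa^{-2}$ for all such multiples, and holomorphy follows by dominated convergence.

Write $\operatorname{sech}^2y=\sum_ja_jy^{2j}$ for $|y|<\pi/2$, where $a_0=1$. Treating $|y|\le1$ and $|y|>1$ separately gives
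$$\Big|\operatorname{sech}^2y-\sum_{2j<q-1}a_jy^{2j}\Big|\le C\kappa^{-2}|y|^{q-1}.$$
The kernel $e^{-t^2/(2z)}/\sqrt{2\pi z}$ has $2j$-th moment $(2j-1)!!\,z^j$. Its modulus is $e^{-\kappa t^2/(2|z|)}/\sqrt{2\pi|z|}$, whose integral against $|t|^{q-1}$ is $C|z|^{(q-1)/2}\kappa^{-q/2}$. Therefore
$$\Big|w_s(z)-\sum_{2j<q-1}a_j(2j-1)!!\,(s/2)^{2j}z^{3j}\Big|\le Cs^{q-1}|z|^{3(q-1)/2}\kappa^{-2-q/2}.$$
Set $s=\|\beta\|$, multiply by $\beta$, and take expectations. ∎

Let $k=\lfloor\log n/(8\log d)\rfloor$. The estimate $0$ has risk at most $B$, which suffices if $\varepsilon_n=B$ or if $k$ is bounded in terms of $q$. So assume $\varepsilon_n<B$ and $k\ge k_0(q)\ge2$.

**The extrapolation.** Let $\mathcal C$ be the circle $|z-1|=1/d$, oriented clockwise, and let $m_0=\lceil2q\rceil+3$. For $m_0\le m\le m_0+J$, set
$$T_m[h]=\frac{k}{2\pi i}\oint_{\mathcal C}h(z)\Big(\frac{1+z}{1-z}\Big)^k(kz)^{-m}\,dz.$$
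For $h(z)=(kz)^j$ with $0\le j\le J$, the integrand is rational and $O(|z|^{-2})$ at infinity. Its residues at $0$ and $1$ thus sum to zero. Writing $[y^l]$ for a Taylor coefficient, we obtain
$$T_m[(kz)^j]=[y^{m-1-j}]\Big(\frac{1+y/k}{1-y/k}\Big)^k\ \longrightarrow\ \frac{2^{m-1-j}}{(m-1-j)!}\qquad(k\to\infty).$$
After rescaling rows and columns, the limit matrix has entries $(m-1)\cdots(m-j)$. These are monic polynomials of degree $j$ in $m$, so the matrix is invertible. For $k\ge k_0$ there is therefore a combination $T=\sum_mt_mT_m$, with real $|t_m|\le C$, that evaluates every polynomial of degree at most $J$ at zero.

**Bias.** We have $T[f]-\bar\beta=T[f-\Pi]$. On $\operatorname{Re}z\ge1/k$, Lemma 1 gives
$$\|f(z)-\Pi(z)\|\le CB^qk^{-3(q-1)/2}|kz|^{2q+1/2}.$$
The integrands again decay like $O(|z|^{-2})$, so we may deform $\mathcal C$ to the line $\operatorname{Re}z=1/k$. On that line, $|(1+z)/(1-z)|^k\le((k+1)/(k-1))^k\le9$. Substituting $y=kz$ yields
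$$\|T[f]-\bar\beta\|\le CB^qk^{-3(q-1)/2}\le C\varepsilon_n.$$

**Variance.** Let $\ell_z(x)=z^{-3d/2}\exp((1-z^{-3})\|x\|^2/2)$. For real $z$, this is the density of $\mathcal N(0,z^3I)$ relative to $\mathcal N(0,I)$. Define
$$\hat f(z)=\frac2n\sum_{i=1}^nz^{-3}\ell_z(X_i)S_iX_i,\qquad\hat\beta=T[\hat f].$$
By the residue theorem, $\hat\beta=\frac1n\sum_iQ(\|X_i\|^2)S_iX_i$ for a real polynomial $Q$ of degree less than $k$.

Gaussian integration by parts gives $\mathbb E\hat f(z)=f(z)$ for real $z>0$. On the disc $|z-1|\le2/d$ we have $|\ell_z(x)|\le Ce^{C\|x\|^2/d}$. For $d\ge d_0$, the identity thus extends to the disc by analyticity, and $\mathbb E\|\hat f(z)-f(z)\|^2\le Cd/n$ on $\mathcal C$. Minkowski's inequality gives
$$\big(\mathbb E\|T[\hat f-f]\|^2\big)^{1/2}\le C(3d)^k\sqrt{d/n}\le Cd^{3k}n^{-1/2}\le Cn^{-1/8}\le Ce^{-k}\le C\varepsilon_n .$$
This proves the risk bound. The angular bound follows because the angle is at most $\pi\|\hat\beta-\bar\beta\|/\|\bar\beta\|$. ∎

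## Appendix B. Proof of Theorem 1: lower bound

We construct a signed mixture of users that has a nonzero mean, but whose response vanishes to order $k$ at the typical length of $X$.

**Lemma 2.** *For every integer $k\ge1$ there is a signed measure $\nu$ on $(0,\infty)^2$ such that, with $C$ independent of $k$:*

1. $\int(1+b^q+s^q)\,d|\nu|(b,s)\le C$ *and* $\int b\,d\nu\ge1$;
2. *for all $x\in\mathbb R$ and $\rho>0$,*
$$\Big|\int\mathbb E\,\psi(bx+s\rho G)\,d\nu(b,s)\Big|\le C\,\Big|\frac{k-\rho^{2/3}}{k+\rho^{2/3}}\Big|^k .$$

We use two classical facts. Write $\langle z\rangle=4+|\operatorname{Im}z|$.

- By Stirling's formula, $|1/\Gamma(z)|\le C\langle z\rangle^{1/2-\operatorname{Re}z}e^{\pi|\operatorname{Im}z|/2}$ on any fixed vertical strip.
- For an absolute constant $c_0>0$, the reciprocal Riemann zeta function $1/\zeta(1+z)$ is holomorphic and $O(\log\langle z\rangle)$ on $\operatorname{Re}z>-c_0/\log\langle z\rangle$ (Montgomery and Vaughan, 2007, Theorems 6.6 and 6.7).

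*Proof.* **Step 1: the target response.** Fix an integer $M\ge2q+10$ and put
$$h(z)=\Big(\frac{k-z}{k+z}\Big)^k(1+z)^{-2M},\qquad H=(1-h)^M,\qquad F(\rho)=1-H(\rho^{2/3}).$$
Then $F(0)=1$, $F(\infty)=0$, and $|F(\rho)|\le2^M|h(\rho^{2/3})|$.

On $\operatorname{Re}z\ge-1/2$, the first factor of $h$ has modulus at most $((2k+1)/(2k-1))^k\le3$. Hence $|1-H(z)|\le C(1+|z|)^{-2M}$ there. Also, $H$ vanishes to order $M$ at $0$. Cauchy's estimates on discs of radius $1/2$ give
$$|(z\partial_z)^jH(z)|\le C\min\{|z|^M,|z|^{-M}\}\qquad(\operatorname{Re}z\ge0,\ 1\le j\le M).$$
Let $\chi(t)=\frac d{dt}H(e^{2t/3})$. On the strip $|\operatorname{Im}t|\le3\pi/4$, the function $\chi$ and its first $M-1$ derivatives are therefore bounded by $Ce^{-2M|\operatorname{Re}t|/3}$. Consequently
$$\mathcal A(v)=-\int_0^\infty F'(\rho)\rho^{-v}d\rho=\int_{\mathbb R}\chi(t)e^{-vt}dt$$
is holomorphic on a neighborhood of $|\operatorname{Re}v|\le q+1$, and $\mathcal A(0)=1$.

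Shift the contour to $\operatorname{Im}t=-\frac{3\pi}4\operatorname{sign}(\operatorname{Im}v)$ and integrate by parts $M-1$ times. This gives $|\mathcal A(v)|\le C\langle v\rangle^{1-M}e^{-3\pi|\operatorname{Im}v|/4}$. By Stirling's formula,
$$\Lambda(v)=\frac{2^{v/2}\mathcal A(v)}{\Gamma(1-v/2)}\quad\text{satisfies}\quad|\Lambda(v)|\le C\langle v\rangle^{-8}e^{-\pi|\operatorname{Im}v|/2}\tag{2}$$
for $|\operatorname{Re}v|\le q+1$.

**Step 2: the measure.** Expanding $1/\sinh$ as a geometric series shows that, for $\operatorname{Re}z>0$,
$$D(z)=\int_0^\infty\frac{2\omega^z}{\sinh\pi\omega}\,d\omega=4\pi^{-z-1}(1-2^{-z-1})\,\Gamma(z+1)\,\zeta(z+1).$$
In particular $D(1)=1/2$. By the two facts above, $1/D$ extends holomorphically to $-c/\langle z\rangle<\operatorname{Re}z<q+1$, where
$$|1/D(z)|\le C\langle z\rangle e^{\pi|\operatorname{Im}z|/2}.\tag{3}$$
Define
$$\Phi(u,v)=\frac{e^{u^2}\Lambda(v)}{D(u+v)},\qquad\Delta=\{a\in[0,\infty)^2:\ a_1+a_2\le q\}.$$
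Take $a\in\Delta$ and $y\in\mathbb R^2$. By (2) and (3), $\Phi$ is holomorphic on the polydisc of radius $c/(1+\|y\|)$ about $a+iy$. On that polydisc the exponential factors in $y_2$ cancel, and
$$|\Phi|\le Ce^{-y_1^2+\pi|y_1|/2}(1+|y_2|)^{-8}(1+\|y\|)\le C(1+\|y\|)^{-7}.$$
By Cauchy's estimates, all derivatives of $\Phi$ of order at most three are $O((1+\|y\|)^{-4})$ at $a+iy$. Set
$$\vartheta(t)=\frac1{(2\pi)^2}\int_{\mathbb R^2}\Phi(a+iy)\,e^{-(a+iy)\cdot t}\,dy,\qquad t\in\mathbb R^2.$$
This function is real by conjugate symmetry. By Cauchy's theorem it does not depend on $a\in\Delta$. Three integrations by parts give $e^{a\cdot t}|\vartheta(t)|\le C(1+\|t\|)^{-3}$.

Let $\nu$ be the image of $\vartheta(t)\,dt$ under $(b,s)=(e^{t_1},e^{t_2})$. Taking $a$ at the vertices of $\Delta$ proves the moment bound. Fourier inversion gives $\int b^us^v\,d\nu=\Phi(u,v)$ whenever $\operatorname{Re}(u,v)\in\Delta$. In particular, $\int b\,d\nu=\Phi(1,0)=2e$.

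**Step 3: its response.** The sine transform $\psi(t)=\int_0^\infty2\sin(\omega t)/\sinh(\pi\omega)\,d\omega$ implies
$$\mathbb E\,\psi(bx+s\rho G)=\int_0^\infty\frac{2\sin(\omega bx)}{\sinh\pi\omega}\,e^{-\omega^2s^2\rho^2/2}\,d\omega .$$
Let $\lambda$ be the image of the finite signed measure $\frac{2\omega b}{\sinh\pi\omega}\,d\omega\,d\nu$ under $(\omega,b,s)\mapsto(\omega b,\omega s)$. The integral in part 2 equals $\int b^{-1}\sin(bx)\,e^{-s^2\rho^2/2}\,d\lambda$. Moreover,
$$\int b^{iy_1}s^{iy_2}d\lambda=D(1+iy_1+iy_2)\,\Phi(1+iy_1,iy_2)=e^{(1+iy_1)^2}\Lambda(iy_2).$$
By uniqueness of Fourier transforms, $\lambda=(b\,\lambda_1)\otimes\lambda_2$. Here $\lambda_1$ is the law of $e^{\sqrt2G}$, and $\lambda_2$ is the second marginal of $\lambda$ divided by $e$, so that $\int s^{iy}d\lambda_2=\Lambda(iy)$. The integral in part 2 is therefore
$$\mathbb E\big[\sin(xe^{\sqrt2G})\big]\,\tilde F(\rho),\qquad\tilde F(\rho)=\int e^{-s^2\rho^2/2}\,d\lambda_2(s).$$
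By Fubini's theorem,
$$-\int_0^\infty\tilde F'(\rho)\rho^{-iy}d\rho=\Lambda(iy)\,2^{-iy/2}\,\Gamma(1-iy/2)=\mathcal A(iy).$$
Thus $\tilde F'=F'$. Both functions vanish at infinity, so $\tilde F=F$. Part 2 now follows from $|F(\rho)|\le2^M|h(\rho^{2/3})|$. ∎

**Two populations.** Set
$$k_1=\Big\lceil\frac{5\log n}{\log d}\Big\rceil,\qquad k=\max\{k_1,\lceil B^{2/3}\rceil\},\qquad K=k^{3/2}\ge B,\qquad\eta=c_1(B/K)^q .$$
Take $\nu$ from Lemma 2, with total variation norm $\|\nu\|$. Draw $(b,s)$ from $|\nu|/\|\nu\|$, and let $\varsigma$ be the sign of $\nu$ at that point. Independently draw $U\sim\mathcal N(0,I_{d-1}/(d-1))$. Let $Q_\pm$ be the law of $K(\pm\varsigma b,\,sU)\in\mathbb R^d$, and define
$$P_\pm=\tfrac12\delta_{B\mathbf e_2/2}+\eta\|\nu\|\,Q_\pm+\big(\tfrac12-\eta\|\nu\|\big)\delta_0 .$$
For small $c_1=c_1(q)$, part 1 of the lemma gives $\eta\|\nu\|\le1/4$ and $P_\pm\in\mathcal P_q(B)$. The means are
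$$\tfrac B4\mathbf e_2\pm\eta K\Big(\int b\,d\nu\Big)\mathbf e_1 .$$
Since $\eta K\ge c\varepsilon_n$, they are at distance at least $c\varepsilon_n$ and at angle at least $c\varepsilon_n/B$.

Put $\rho^2=\sum_{j\ge2}X_j^2/(d-1)$. Because $\psi$ is odd and $G$ is symmetric, the values of $\mathbb E[S\mid X]$ under $P_+$ and $P_-$ differ by
$$2\eta\int\mathbb E_G\,\psi(bKX_1+sK\rho G)\,d\nu .$$
We have $(K\rho)^{2/3}=k\rho^{2/3}$, so part 2 bounds this difference by $C\min\{1,|\rho^2-1|\}^{k_1}$.

The atom at $0$ gives each label conditional probability at least $1/8$. We bound Kullback–Leibler divergence by $\chi^2$ divergence, and use $\mathbb P(|\rho^2-1|>t)\le2e^{-(d-1)t^2/8}$ with $t=d^{-1/5}$. The divergence for one observation is then at most
$$C\big(d^{-2k_1/5}+e^{-(d-1)d^{-2/5}/8}\big)\le Cn^{-2},$$
using $n\le e^{\sqrt d}$ and $d\ge d_0$. For the whole sample it is at most $C/n\le1/2$. Pinsker's inequality and Le Cam's two-point bound give both lower bounds. ∎

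## Appendix C. Proof of Theorem 2

Let $k=\lceil\log n\rceil$. No polynomial $Q$ of degree at most $k$ approximates $x^{-1/2}$ within $1/8$ on $[1,36k^2]$. Such a $Q$ would satisfy $Q(1)-Q(4)\ge1/4$, whereas Markov's inequality for polynomials would give
$$|Q'|\le\frac98\cdot\frac{2k^2}{36k^2-1}<\frac1{12}.$$
By Hahn–Banach duality, with $x=\tau^2$, there are probability measures $\pi_+,\pi_-$ on $[1,6k]$ that agree on $\tau^2,\dots,\tau^{2k}$ and satisfy $\int\tau^{-1}d(\pi_+-\pi_-)\ge1/4$.

Let $K=\max\{B,100\sqrt m\,k^{3/2}\}$. Draw a uniform sign $\varsigma$, then $\tau\sim\pi_{\pm\varsigma}$, and independently $W\sim\mathcal N(0,I_d/d)$. Let $Q_\pm$ be the law of $K(\varsigma\mathbf e_1+W)/\tau$. For $\eta=c(B/K)^q$, the populations $P_\pm=\eta Q_\pm+(1-\eta)\delta_0$ lie in $\mathcal P_q(B)$. Their means are at distance at least $\eta K/4$, which has the order claimed.

Consider a user drawn from $Q_\pm$, with design matrix $\mathbf X\in\mathbb R^{m\times d}$ and logistic noise vector $\xi$. The labels are
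$$\operatorname{sign}(\varsigma\mathbf X\mathbf e_1+\mathbf XW+\tau\xi/K).$$
The least singular value of $\mathbf X$ is at least $\sqrt d-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So $\mathbf X\mathbf X^\top/d\succeq I/16$, except with probability $e^{-d/32}$.

Given such an $\mathbf X$, the vector $\mathbf XW$ is distributed as $V/4$ plus an independent Gaussian vector, where $V\sim\mathcal N(0,I_m)$. Conditioning also on $\varsigma$, it suffices to compare the laws of $V+4\tau\xi/K$ under $\tau\sim\pi_+$ and $\tau\sim\pi_-$.

Since $\xi$ is symmetric, we may attach an independent uniform sign to $\tau$. The two laws of $\tau$ then share all moments up to order $2k$. Given $\xi$, only the coordinate along $\xi$ depends on $\tau$, and it is a standard normal shifted by at most $24k\|\xi\|/K$.

The normal density $\varphi$ satisfies $\|\varphi^{(j)}\|_1\le\sqrt{j!}$. Also $\mathbb E\|\xi\|^{2k}\le m^k\,\mathbb E\xi_1^{2k}\le2m^k(2k)!$. Taylor's theorem in $L^1$ thus bounds the total variation distance by
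$$\mathbb E\,\frac{(24k\|\xi\|/K)^{2k}}{\sqrt{(2k)!}}\le2\Big(\frac{24\sqrt{2m}\,k^{3/2}}K\Big)^{2k}\le2e^{-2k}\le\frac2{n^2}.$$
Over $n$ users, the distance is at most $2/n+ne^{-d/32}\le3/n\le1/2$. Le Cam's bound completes the proof. ∎

## Appendix D. Proof of Theorem 4(b)

Let $v=c_2B^2/d$ and $\delta^2=vd/(16L)\le v$. For $\omega\in\{-1,1\}^d$, put $P_\omega=\mathcal N(\delta\omega,vI)$. These populations lie in $\mathcal P_q(B)$ when $c_2=c_2(q)$ is small.

By Gram–Schmidt, we may assume that each query $x_t$ is a unit vector orthogonal to all earlier queries to the same user. Given the past, its answer has law $\mathcal N(\delta x_t^\top\omega,v)$.

Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. The chain rule, applied up to the protocol's integrable stopping time, shows that the transcripts under $\omega$ and $\omega^j$ have divergence
$$\frac{2\delta^2}v\,\mathbb E_\omega\sum_tx_{t,j}^2 .$$
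The sum over $j$ is at most $2\delta^2L/v=d/8$. By the inequalities of Pinsker and Jensen, the total variation distance averaged over $\omega$ and $j$ is at most $1/4$.

With $\omega$ uniform, the signs of $\hat\beta$ therefore miss at least $3d/8$ coordinates of $\omega$ in expectation. This is Assouad's argument. Each miss costs at least $\delta^2$, so the average squared error is at least $3d\delta^2/8\ge cB^2d/L$. ∎

## Appendix E. Proof of Theorem 5

**A smooth design.** Let $g(x)=6(1-u)_+^5/\mathrm{Vol}$, where $u=\|x/\sqrt d\|^d$ and $\mathrm{Vol}$ is the volume of the ball. Then $g$ is a $C^1$ density and $f_X\ge\gamma g/6$. Under $g$, the variable $u$ has density $6(1-u)^5$, and $\|\mathsf s\|\le5\sqrt d/(1-u)$. Hence $\mathbb E_g\|\mathsf s\|^2\le Cd$ and $\mathbb E_g\|\mathsf s\|^4\le Cd^2$.

Under $g$, the variable $X^\top\beta$ is symmetric and unimodal, with variance at most $\|\beta\|^2$. For $a=1+2\|\beta\|$, unimodality and Chebyshev's inequality give
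$$\mathbb P(|X^\top\beta|\le1)\ge a^{-1}\,\mathbb P(|X^\top\beta|\le a)\ge3/(4a).$$
Since $\psi'>1/3$ on $[-1,1]$, the weight $p=p(\beta)$ for this design satisfies $1/p\le4+8\|\beta\|$.

**Selecting pairs.** Let $V=(1,\mathsf s,\|\mathsf s\|^2/d)$. Among the empirical measures $\mu$ of nonempty subsets of the unlabeled pairs, choose one minimizing
$$\delta=\sup_H\Big\|\int_HV\,d\mu-\int_HVg\,dx\Big\|,$$
where $H$ ranges over open and closed half-spaces. This choice does not use $f_X$.

For the analysis, keep each unlabeled point $x$ with probability $\gamma g(x)/(6f_X(x))$. The kept points form an i.i.d. sample from $g$ of size $m\sim\mathrm{Bin}(n_0,\gamma/6)$, and they are a candidate subset when $m\ge1$.

For a VC-subgraph class of index $O(d)$ with envelope $F$, the uniform deviation over $m$ samples has second moment at most $Cd\,\mathbb EF^2/m$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this to each coordinate of $V\mathbf 1_H$ and sum, using $\mathbb E_g\|V\|^2\le Cd$. We obtain
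$$\mathbb E\min\{1,\delta^2\}\le Cd^2\,\mathbb E\frac1{1+m}\le\frac{Cd^2}{\gamma n_0}.\tag{4}$$

**Collecting labels.** If $\delta>1$, output $0$. Otherwise run the Reversal protocol with the score of $g$ and with pairs drawn from $\mu$. In addition, end the session independently with probability $\delta$ after each round.

Fix $\mu$ and $\beta$, and put
$$\hat v=\int\psi(x^\top\beta)\,\mathsf s(x)\,d\mu,\qquad\hat p=\int\psi'(x^\top\beta)\,d\mu .$$
The functions $\psi$ and $\psi'$ are signed mixtures of half-line indicators, of total mass $2$ and $1$ respectively. Proposition 1 therefore gives $\|\hat v-p\beta\|\le2\delta$ and $|\hat p-p|\le\delta$.

Each round ends the session with probability $\tilde p=\hat p+\delta(1-\hat p)$. Since $\hat p\le1/2$, we have $\tilde p\ge\max\{p,\delta\}/2$ and $|\tilde p-p|\le2\delta$. The expected number of rounds is at most $2/p$, which proves the bound on labels.

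As in Theorem 3, with $R_j$ now indicating the end of the session, $Z$ has conditional mean $b=\hat v/\tilde p$, and
$$\mathbb E\|Z-b\|^2\le\frac2{\tilde p}\int\|\mathsf s\|^2d\mu+2\|b\|^2 .$$
Because $\delta\le1$, we have $\int\|\mathsf s\|^2d\mu\le Cd$. Moreover,
$$\|b-\beta\|\le\frac{2\delta(1+\|\beta\|)}{\tilde p}\le\min\big\{4(1+\|\beta\|),\ C\delta(1+\|\beta\|)^2\big\}.$$
Given $\mu$, the average of the $Z_i$ thus has bias at most $C\delta B^2$ and variance at most $C(Bd+B^2)/n$. The event $\delta>1$ contributes at most $B^2\,\mathbb E\min\{1,\delta^2\}$ to the mean squared error. Combining these bounds with (4) proves the theorem. ∎
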